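\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\BB}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Reinsurance and investment without growth conditions]{Excess-of-loss reinsurance and investment under default risk: removing the growth conditions on a market with unhedgeable factors}
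\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider an insurer with exponential utility who buys reinsurance and trades stocks and defaultable securities at a constant interest rate. Returns, claims and contagious default intensities depend on a nondegenerate, nonexplosive diffusion factor. The coefficients are locally regular and admit a local market price of risk. When the risk-adjusted underwriting profit is bounded below, we give a necessary and sufficient condition for the HJB system to have a classical solution bounded below. The condition always holds if the unhedgeable directions of the factor satisfy H\"ormander's bracket condition. The value function is then a classical solution and the feedback strategy is optimal, with no growth or integrability assumption on Sharpe ratios or default intensities, and with claims of finite mean. If no direction of the factor is perfectly hedgeable, we also remove the bound on the underwriting profit: the value is $-\infty$ before a critical time, and after it the value is a classical solution and is attained. For the Scott model we find exactly the correlations for which a solution bounded below exists.

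\section{Introduction}

Optimal investment for an insurer with exponential utility was studied by Browne (1995) in a Black--Scholes market. Badaoui and Fern\'andez (2013) let the volatility depend on a factor independent of the stock noise, and Badaoui, Fern\'andez and Swishchuk (2018) allowed correlation. Hata, Sheu and Sun (2019) treated several factors and a random interest rate in a complete market with globally Lipschitz coefficients.

On the reinsurance side, Zhao, Rong and Zhao (2013) found the optimal excess-of-loss retention under the expected value principle in the Heston model. Brachetta and Ceci (2019) let a diffusion drive the frequency and the size of claims, in a model with no risky asset and with exponential moment conditions.

A defaultable bond enters the portfolio problem in Bielecki and Jang (2006). Yao and Yang (2017) combined such a bond with excess-of-loss reinsurance and stochastic volatility. Their main theorem gives a classical solution of the pre-default Hamilton--Jacobi--Bellman (HJB) equation. It assumes one factor with bounded drift, zero correlation, a bounded Sharpe ratio, a constant default intensity and exponential moments of the claims. These assumptions exclude the Scott model of their numerical section. Bo and Capponi (2018) treated contagion for power utility and bounded intensities. The closest results known to us are those of Ishikawa and Robertson (2020) and Fei and Robertson (2025), for an investor with exponential utility, one default and unbounded coefficients. Ishikawa and Robertson need an exponential moment of the integrated squared Sharpe ratio. They also need the correlation to be uniformly below one, unless such moments exist under two auxiliary measures. Fei and Robertson add a credit default swap. Their default-free market is either complete, with a locally uniform entropy bound, or uniformly incomplete.

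Here we show that a local condition on the volatilities can replace all conditions at infinity on the market, apart from nonexplosion of the factor. We allow any finite number of factors, assets and defaults, and claims that depend on the state. The interest rate is constant, as in the theorems of Yao and Yang. Let $k$ be the risk-adjusted underwriting profit defined in \eqref{k}. It is bounded in their model. Under the standing Hypothesis \ref{H1} (local regularity, nondegeneracy, nonexplosion and a local market price of risk) we prove the following.
\begin{enumerate}
\item If $k$ is bounded below, the HJB system has a classical solution bounded below if and only if the value of a minimal entropy problem is locally bounded. The least such solution gives the value function and an optimal strategy (Theorem \ref{crit}).
\item If $k$ is bounded below and the unhedgeable directions of the factor satisfy H\"ormander's condition, such a solution always exists (Theorem \ref{exist}). This is our main theorem. It covers every correlation that is pointwise below one, and some markets in which the factor noise spans the stock noise. It fails if a function of the factor without critical points can be hedged (Proposition \ref{converse}).
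\item If $k$ is bounded below, the correlation is uniformly below one and the risk-neutral default intensities are bounded, there is only one solution bounded below (Theorem \ref{unique}).
\item If the correlation is pointwise below one, $k$ may be unbounded in both directions. Each default state then has a critical time, independent of the factor. The value is $-\infty$ before it. After it, the value is a classical solution and is attained (Theorem \ref{critical}).
\end{enumerate}

Several of our tools are known. The entropy duality and the supermartingale notion of admissibility come from Delbaen et al.\ (2002) and Schachermayer (2003). Ishikawa and Robertson (2020) combine them with problems on bounded domains, as we do. For Hamiltonians that are coercive in the gradient, interior bounds independent of boundary data go back to Lasry and Lions (1989). See Barles, Quaas and Rodr\'{\i}guez (2020) and Quaas and Rodr\'{\i}guez-Paredes (2021) for parabolic equations with data of arbitrary growth. Our Hamiltonian need not be coercive, and we obtain the bound from the Poincar\'e inequality of Jerison (1986).

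Section 2 describes the model. Section 3 contains the verification theorem, the existence and uniqueness theorems, and examples. The Appendix states the analytic results that we use.

\section{The model}

Fix a horizon $T>0$, an interest rate $r\in\R$ and a risk aversion $\alpha>0$, and put $\alpha_t=\alpha e^{r(T-t)}$. The factor takes values in a connected open set $E\subset\R^d$ and solves
\[
dZ_s=g(Z_s)\,ds+\beta(Z_s)\,dW_s,
\]
where $W$ is an $m$-dimensional Brownian motion under $\PP$. Write $A=\beta\beta^\top$ and $L=\frac12\tr(A\nabla^2)+g\cdot\nabla$.

The default state $H$ takes values in $\{0,1\}^n$. Given $W$, it is a Markov chain that jumps from $h$ to $h^i=h+e_i$ at rate $\gamma_i(s,Z_s,h)$, for each $i$ with $h_i=0$. Sums over $i$ run over these surviving names. Let $(\F_s)$ be the augmented filtration of $(W,H)$.

All coefficients other than $g$ and $\beta$ are functions of $(t,z,h)$, evaluated at $(s,Z_s,H_{s-})$ along paths. The processes start at time $t$ from $(z,h)$. Choose bounded smooth domains $E_j$ with $\overline E_j\subset E_{j+1}$ and $\bigcup_jE_j=E$, and put $\tau_j=T\wedge\inf\{s\ge t:Z_s\notin E_j\}$.

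\subsection{Dynamics of reserve process}

Given $\F_T$, the claims form a Poisson random measure $N(ds,dx)$ with intensity $\nu(dx)\,ds$. Here $\nu=\lambda F$, with $\lambda\ge0$ the claim frequency and $F$ a distribution on $(0,\infty)$. Let $(\G_s)$ be the augmented filtration of $(W,H,N)$.

The insurer receives premiums at rate $c$. A \emph{treaty} is a $\G$-predictable function $R_s(x)\in[0,x]$, the retained part of a claim of size $x$. The reinsurer applies a loading $\theta\ge0$. The underwriting result, accumulated to time $T$ and multiplied by $\alpha$, is given by $I^R_t=0$ and
\[
dI^R_s=\alpha_s\Big[c-(1+\theta)\int(x-R_s(x))\,\nu(dx)\Big]ds-\alpha_s\int R_s(x)\,N(ds,dx).
\]
The optimal treaty will be the excess-of-loss treaty with the retention of Zhao, Rong and Zhao (2013),
\[
R^*(x)=x\wedge a^*,\qquad a^*=\alpha_t^{-1}\ln(1+\theta).
\]
Write $I^*=I^{R^*}$ and $\Pi(a)=\int(x-a)^+\nu(dx)$. The \emph{risk-adjusted underwriting profit} is
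\begin{equation}\label{k}
\begin{aligned}
k&=\alpha_tc-\int\big[\alpha_t(1+\theta)(x-R^*(x))+e^{\alpha_tR^*(x)}-1\big]\nu(dx)\\
&=\alpha_t(c-\Pi(0))-\alpha_t^2\int_0^{a^*}e^{\alpha_ta}\,\Pi(a)\,da .
\end{aligned}
\end{equation}
The second line follows from Taylor's formula in $x$.

\subsection{The financial market}

In state $h$, finitely many risky securities are traded. Their number may depend on $h$ and may be zero. Their cumulative excess returns satisfy
\[
dS_s=\mu\,ds+\sigma\,dW_s-\sum_i\zeta_i\,dH^i_s ,
\]
where the vector $\zeta_i$ lists the losses at the default of name $i$. The return of a security stays constant while it is not traded. For $p\in\R^d$ put
\[
\Gamma(p)=\min_\pi|\sigma^\top\pi+\beta^\top p|^2 .
\]
This is the variance of the factor exposure $p$ that remains after the best hedge.

\subsection{The wealth process}

If the amounts $\pi_s/\alpha_s$ are held in the risky securities, where $\pi$ is $\G$-predictable and $S$-integrable, the wealth $Y$ started from $y$ satisfies
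\[
\alpha Y_T=\alpha_ty+G^\pi_T+I^R_T,\qquad G^\pi_s=\int_t^s\pi\cdot dS .
\]
We also allow a terminal payoff $\phi_T/\alpha$, where $\phi_T=\phi_{H_T}(Z_T)$. The problem of Yao and Yang has $\phi=0$. Put
\[
B=\int_t^Tk\,ds+\phi_T,\qquad \bar B=\int_t^Tk^+\,ds+\phi_T .
\]
For a probability $\Q\ll\PP$ on $\G_T$, let $\Ent(\Q)$ be its relative entropy with respect to $\PP$ on $\F_T$. Let $\M=\M(t,z,h)$ consist of those $\Q$ under which $S$ is a $\G$-local martingale and $\Ent(\Q)+\E^\Q\bar B<\infty$.

A portfolio $\pi$ is \emph{admissible} if $G^\pi$ is a supermartingale under every $\Q\in\M$. This includes all portfolios whose gains are bounded below. Every treaty is admissible. The value function is
\[
V(t,y,z,h)=\sup_{\pi,R}\E\big[-e^{-\alpha Y_T-\phi_T}\big]=-\exp\{-\alpha_ty-u_h(t,z)\},
\]
and this defines the scaled certainty equivalent $u_h(t,z)\in[-\infty,\infty]$.

The first hypothesis is assumed throughout. Unless stated otherwise, ``locally'' refers to compact subsets of $[0,T]\times E$.

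\begin{hypothesis}\label{H1}
\leavevmode
\begin{enumerate}
\item $g$ and $\beta$ are locally Lipschitz, $A$ is $C^2$ and positive definite, and $Z$ does not leave $E$ in finite time.
\item $\mu$, $\sigma$, $\zeta_i$ and $\gamma_i>0$ are locally Lipschitz, and $\sigma\sigma^\top+\sum_i\zeta_i\zeta_i^\top$ is positive definite. There are locally Lipschitz functions $\vartheta$ and $q_i>0$ with
\begin{equation}\label{price}
\mu=\sigma\vartheta+\sum_iq_i\zeta_i .
\end{equation}
\item $c$ and $\theta$ are locally Lipschitz, and $\lambda$ is locally bounded. $\Pi(a)$ is finite and locally Lipschitz in $(t,z)$, uniformly in $a\ge0$. Each $\phi_h$ is nonnegative and $C^2$.
\end{enumerate}
\end{hypothesis}

By \eqref{k}, $k$ is then locally Lipschitz. The condition on $\Pi$ holds, for instance, if $\lambda$ is locally Lipschitz and $F$ is a fixed distribution with finite mean. The next two hypotheses are used only where stated.

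\begin{hypothesis}\label{H2}
For each $h$, every point of $E$ has a neighborhood $O$ with smooth vector fields $X_1,\dots,X_l$ such that
\[
\Gamma(p)\ge\sum_{a=1}^l(X_a(z)\cdot p)^2\qquad\text{for }(t,z,p)\in[0,T]\times O\times\R^d,
\]
and such that these fields and their iterated Lie brackets span $\R^d$ at each point of $O$.
\end{hypothesis}

\begin{hypothesis}\label{H3}
There is a continuous function $\kappa>0$ on $E$ such that $\Gamma(p)\ge\kappa(z)|\beta^\top p|^2$ for all $t,z,h,p$.
\end{hypothesis}

Hypothesis \ref{H3} implies Hypothesis \ref{H2}: take small multiples of the coordinate fields. If one stock carries all the traded Brownian risk and has correlation vector $\rho(z)$ with the factor noise, Hypothesis \ref{H3} says that $|\rho(z)|<1$ for every $z$.

\section{The main result}

For a family $v=(v_h)$ write $\delta_iv=v_{h^i}-v_h$. Define
\[
\Psi(\pi;p,\delta)=\pi\cdot\mu-\tfrac12|\sigma^\top\pi+\beta^\top p|^2-\sum_i\gamma_i\big(e^{\pi\cdot\zeta_i-\delta_i}-1\big),
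\qquad \HH(p,\delta)=\sup_\pi\Psi(\pi;p,\delta).
\]
The HJB system for the certainty equivalent is
\begin{equation}\label{HJB}
\partial_tv_h+Lv_h+k+\HH(\nabla v_h,\delta v)=0,\qquad v_h(T,\cdot)=\phi_h .
\end{equation}
A \emph{classical solution} is $C^{1,2}$ for $t<T$, with $v_h$ and $\nabla v_h$ continuous up to $t=T$. A \emph{classical supersolution} has the same regularity, with ``$\le0$'' in the equation and $v_h(T,\cdot)\ge\phi_h$.

\begin{lem}\label{ham}
$\Psi$ has a unique maximizer $\pi^*$, which is continuous in $(t,z,p,\delta)$, and $\HH$ is locally Lipschitz in these variables. The pair
\[
\vartheta^*=\sigma^\top\pi^*+\beta^\top p,\qquad q_i^*=\gamma_ie^{\pi^*\cdot\zeta_i-\delta_i}
\]
solves \eqref{price}. For a locally bounded function $C=C(t,z)$,
\begin{equation}\label{upper}
-\sum_i\gamma_i(e^{-\delta_i}-1)\le\HH(p,\delta)\le C-\vartheta\cdot\beta^\top p+\sum_iq_i\delta_i-\tfrac14\Gamma(p).
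\end{equation}
With $\vartheta^*,q^*$ evaluated at $(p,\delta)$,
\begin{equation}\label{concave}
\HH(p+p',\delta+\delta')\le\HH(p,\delta)-\vartheta^*\cdot\beta^\top p'+\sum_iq^*_i\delta'_i-\tfrac12\Gamma(p').
\end{equation}
\end{lem}

\begin{proof}
Put $\xi=\sigma^\top\pi+\beta^\top p$ and $s_i=\pi\cdot\zeta_i-\delta_i$. For any solution $(\vartheta,q)$ of \eqref{price},
\begin{equation}\label{identity}
\Psi=\tfrac12|\vartheta|^2-\vartheta\cdot\beta^\top p+\sum_iq_i\delta_i-\tfrac12|\xi-\vartheta|^2+\sum_i\big[q_is_i-\gamma_i(e^{s_i}-1)\big].
\end{equation}
Each bracket tends to $-\infty$ as $|s_i|\to\infty$. By Hypothesis \ref{H1}(2), $\Psi$ is strictly concave in $\pi$ and tends to $-\infty$ as $|\pi|\to\infty$, locally uniformly in the other variables. This proves the first assertion. The second is the first-order condition.

The lower bound in \eqref{upper} is the value at $\pi=0$. The upper bound follows from \eqref{identity} and $\frac12|\xi-\vartheta|^2\ge\frac14|\xi|^2-\frac12|\vartheta|^2$.

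For \eqref{concave}, apply \eqref{identity} at $(p+p',\delta+\delta')$ with the pair $(\vartheta^*,q^*)$. Then $|\xi-\vartheta^*|^2=|\sigma^\top(\pi-\pi^*)+\beta^\top p'|^2\ge\Gamma(p')$, and the $i$th bracket is largest at $s_i=\pi^*\cdot\zeta_i-\delta_i$.
\end{proof}

A classical supersolution $v$ defines the feedback portfolio
\begin{equation}\label{feedback}
\pi^v_s=\pi^*(\nabla v,\delta v)(s,Z_s,H_{s-}),
\end{equation}
whose gain we denote by $G^v$. The verification theorem below needs no upper bound on $v$ and no bound on $\nabla v$.

\begin{thm}[Verification Theorem]\label{ver}
\leavevmode
\begin{enumerate}
\item If $v$ is a classical solution, then $\E e^{-G^v_T-I^*_T-\phi_T}=\E e^{-G^v_T-B}\le e^{-v_h(t,z)}$.
\item Suppose that $k$ is bounded below and that $v$ is a classical supersolution bounded below. Then there is $\Q\in\M$, equivalent to $\PP$, with
\[
u_h(t,z)\le\Ent(\Q)+\E^\Q B\le v_h(t,z).
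\]
Under $\Q$, the process $W+\int\vartheta^*ds$ is a Brownian motion and name $i$ has default intensity $q^*_i$, where $\vartheta^*,q^*$ are evaluated at $(\nabla v,\delta v)$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1.} By \eqref{k},
\[
K:=\exp\Big\{\int_t^Tk\,ds-I^*_T\Big\}
=\exp\Big\{\iint\alpha_sR^*\,dN-\iint(e^{\alpha_sR^*}-1)\,d\nu\,ds\Big\}.
\]
Given $\F_T$, this is the density that changes the intensity of $N$ to $e^{\alpha_sR^*}\nu$. In particular $\E[K|\F_T]=1$, so
\begin{equation}\label{reduce}
\E e^{-G^\pi_T-I^*_T-\phi_T}=\E e^{-G^\pi_T-B}\qquad\text{for $\F$-predictable }\pi.
\end{equation}
Let $D$ be the positive local martingale with $D_t=1$ and
\[
dD_s/D_{s-}=-\vartheta^*\cdot dW_s+\sum_i(q^*_i/\gamma_i-1)(dH^i_s-\gamma_i\,ds).
\]
For a supersolution, It\^o's formula gives
\begin{equation}\label{ito}
\ln D_s+G^v_s+\int_t^sk\,ds'+v_{H_s}(s,Z_s)\le v_h(t,z),
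\end{equation}
with equality for a solution. This holds for $s<T$, and by continuity for $s=T$. Part (1) follows from \eqref{reduce} and $\E D_T\le1$.

\textbf{Step 2.} Now assume the conditions of part (2). Up to $\tau_j$ all integrands are bounded, so $D_{\tau_j}$ is a probability density. Under the measure it defines, $G^v$ stopped at $\tau_j$ is a martingale, by Girsanov's theorem and \eqref{price} for $(\vartheta^*,q^*)$. Hence \eqref{ito} yields
\begin{equation}\label{entropy}
\E[D_{\tau_j}\ln D_{\tau_j}]+\E\Big[D_{\tau_j}\Big(\int_t^{\tau_j}k\,ds+v_{H_{\tau_j}}(\tau_j,Z_{\tau_j})\Big)\Big]\le v_h(t,z).
\end{equation}
The term in round brackets is at least $-C$, with $C$ independent of $j$. Thus the first expectation is bounded in $j$, and $(D_{\tau_j})$ is uniformly integrable. Almost surely $\tau_j=T$ for large $j$, so $\E D_T=1$.

Put $d\Q=D_TK\,d\PP$. Claims and defaults have no common jump times, so Girsanov's theorem gives the stated dynamics, and $S$ is a $\G$-local martingale under $\Q$. Add $C=\E[CD_{\tau_j}]$ to both sides of \eqref{entropy} and apply Fatou's lemma. This gives $\Ent(\Q)+\E^\Q B\le v_h(t,z)$. Since $\bar B-B$ is bounded, $\Q\in\M$.

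\textbf{Step 3.} Let $(\pi,R)$ be admissible. Under $\Q$, the total claim amount has finite conditional mean given $\F_T$. Therefore
\[
\E^\Q[I^R_T-I^*_T\,|\,\F_T]=\E^\Q\Big[\iint\alpha_s(R-R^*)\big(1+\theta-e^{\alpha_sR^*}\big)\,d\nu\,ds\,\Big|\,\F_T\Big]\le0 .
\]
Indeed, the last factor vanishes for $x\ge a^*$. For $x<a^*$ it is positive, and $R\le x=R^*$. We apply Jensen's inequality, first given $\F_T$ and then unconditionally:
\[
\E e^{-G^\pi_T-I^R_T-\phi_T}
=\E^\Q e^{-G^\pi_T-(I^R_T-I^*_T)-\ln D_T-B}
\ge\exp\{-\E^\Q G^\pi_T-\Ent(\Q)-\E^\Q B\}.
\]
Since $\E^\Q G^\pi_T\le0$, part (2) follows.
\end{proof}

The next lemma will show that the feedback portfolio is admissible.

\begin{lem}\label{closure}
Let $G^j$ be the gains of admissible $\F$-predictable portfolios, with $\sup_j\E e^{-G^j_T-\bar B}<\infty$. Let $\pi$ be locally bounded, and suppose that $\sup_s|G^j_s-G^\pi_s|\to0$ in probability. Then $\pi$ is admissible.
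\end{lem}

\begin{proof}
Let $\Q\in\M$ have density $D$ on $\F_T$, and put $\xi_j=(G^j_T+\bar B)^-$. Then $\E e^{\xi_j}\le C$. Young's inequality $ab\le\varepsilon e^a+b\ln^+(b/\varepsilon)$ gives
\[
\E^\Q[\xi_j;\xi_j>M]\le\varepsilon C+\E[D\ln^+(D/\varepsilon);\xi_j>M].
\]
Since $\PP(\xi_j>M)\le Ce^{-M}$, the last term tends to zero as $M\to\infty$, uniformly in $j$. So $(\xi_j)$ is uniformly integrable under $\Q$, and so is $(G^j_T)^-\le\xi_j+\bar B$.

For each stopping time $\tau$ we have $(G^j_\tau)^-\le\E^\Q[(G^j_T)^-|\G_\tau]$. The variables $(G^j_\tau)^-$, and their limits $(G^\pi_\tau)^-$, therefore form a uniformly integrable family. Under $\Q$, the process $G^\pi$ is thus a local martingale whose negative part is of class (D). Hence it is a supermartingale.
\end{proof}

\subsection{Period after default}

Once all names have defaulted, \eqref{HJB} is a single equation. By \eqref{upper} and Hypothesis \ref{H2}, its solutions locally satisfy an inequality of the form \eqref{sub} below. We show that this inequality bounds a nonnegative function, whatever its boundary values are.

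Let $\W$ be the Sobolev space of functions $v$ with $v,\nabla v,\nabla^2v,\partial_tv\in L^{d+3}$, and write $|Xv|^2=\sum_a(X_a\cdot\nabla v)^2$. When $v(T,\cdot)$ is $C^2$, we extend $v$ by $v(s,\cdot)=v(T,\cdot)$ for $s\in[T,T+1]$. The extension is in $\W$, and $\partial_tv+Lv$ is locally bounded for $s>T$. The interior estimates of the Appendix then apply up to time $T$.

\begin{lem}[Local bound]\label{key}
Let $z_0\in O\Subset E$ with $O$ open, and let $X_1,\dots,X_l$ be smooth vector fields on $O$ that satisfy the bracket condition. Let $b$ be Lipschitz on $[0,T]\times\overline O$, let $\varphi\in C^2(\overline O)$, and let $C_0\ge0$. There are a neighborhood $O'$ of $z_0$ and a constant $C$ with the following property. Every nonnegative $v\in\W((0,T)\times O)$ with $v(T,\cdot)=\varphi$ and
\begin{equation}\label{sub}
\partial_tv+Lv+b\cdot\nabla v+C_0\ge\tfrac14|Xv|^2
\end{equation}
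satisfies $v\le C$ on $[0,T]\times O'$.
\end{lem}

\begin{proof}
Let $\BB_\varrho$ be the Carnot--Carath\'eodory ball of radius $\varrho$ about $z_0$. Take $\varrho_0\le1$ and $\varsigma$ as in Theorem \ref{AJ}. Fix $s\in[0,T]$ and put
\[
M(s)=\int_{\BB_{\varrho_0}}v(s,z)\,dz,\qquad
\Phi(\varrho)=\int_{\BB_\varrho}v(s,z)\,dz+\int_s^T\!\!\int_{\BB_\varrho}|Xv|^2 .
\]
The constants below do not depend on $v$ or $s$.

\textbf{Step 1.} Let $\varrho_0\le\varrho<\varrho'\le2\varrho_0$. By Theorem \ref{AJ}(1) and mollification, there is $\eta\in C_c^\infty(\BB_{\varrho'})$ with $0\le\eta\le1$, $\eta=1$ on $\BB_\varrho$ and $\|\eta\|_{C^2}\le C(\varrho'-\varrho)^{-2\varsigma}$. Multiply \eqref{sub} by $\eta$ and integrate over $(s,T)\times O$. Since $A$ is $C^2$ and $g+b$ is Lipschitz, all space derivatives in the linear terms can be moved off $v$. As $v\ge0$, we get
\begin{equation}\label{energy}
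\Phi(\varrho)\le C+C(\varrho'-\varrho)^{-2\varsigma}\int_s^T\!\!\int_{\BB_{\varrho'}}v .
\end{equation}

\textbf{Step 2.} At a fixed time, let $\bar v$ be the mean of $v$ over $\BB_{\varrho'}$. Then $|\BB_{\varrho_0}|\,\bar v\le M+\int_{\BB_{\varrho'}}|v-\bar v|$. By Theorem \ref{AJ}(2),
\[
\int_{\BB_{\varrho'}}v\le CM+C\Big(\int_{\BB_{\varrho'}}|Xv|^2\Big)^{1/2}.
\]
Insert this in \eqref{energy} and use Young's inequality. With $\varepsilon=2^{-4\varsigma-1}$,
\[
\Phi(\varrho)\le\varepsilon\,\Phi(\varrho')+C(\varrho'-\varrho)^{-4\varsigma}\Big(1+\int_s^TM\Big).
\]

\textbf{Step 3.} Iterate along the radii $\varrho_j=(2-2^{-j})\varrho_0$. The series $\sum_j\varepsilon^j2^{4\varsigma j}$ converges, and $\varepsilon^j\Phi(2\varrho_0)\to0$. Therefore
\[
M(s)\le\Phi(\varrho_0)\le C\Big(1+\int_s^TM\Big).
\]
Gronwall's lemma gives $M\le C$ on $[0,T]$. Finally, $v\ge0$ and $\partial_tv+Lv+b\cdot\nabla v\ge-C_0$. Theorem \ref{AL}(3), applied on a Euclidean ball about $z_0$ inside $\BB_{\varrho_0}$, turns the $L^1$ bound into a pointwise bound.
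\end{proof}

\subsection{Period before default}

The equation for state $h$ involves only $v_h$ and the functions $v_{h^i}$. We can therefore argue by induction on the number of survivors, starting from the state with none. We first construct approximations from below.

Let $\HH^j$ be the supremum of $\Psi$ over $|\pi|\le j$. For $j\ge2$ choose $\chi_j\in C_c^\infty(E_j)$ with $0\le\chi_j\le1$ and $\chi_j=1$ on $E_{j-1}$. When $k$ is bounded below, define the dual value
\[
\D_h(t,z)=\inf_{\Q\in\M}\{\Ent(\Q)+\E^\Q B\},\qquad\inf\emptyset=\infty .
\]

\begin{lem}\label{approx}
Let $k\ge0$. There are nonnegative functions $u^j_h\in\W((0,T)\times E_j)$ with
\[
\partial_tu^j_h+Lu^j_h+k+\HH^j(\nabla u^j_h,\delta u^j)=0,\qquad u^j_h(T,\cdot)=\chi_j\phi_h,\qquad u^j_h|_{\partial E_j}=0 .
\]
Let $\pi^j$ follow the maximizer in $\HH^j$ up to $\tau_j$ and vanish afterwards. Then $\pi^j$ is admissible, and its gain satisfies $\E e^{-G^j_T-B}\le e^{-u^j_h(t,z)}$. Moreover $u^j\le\min(u,\D)$ on $[0,T]\times E_j$.
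\end{lem}

\begin{proof}
In terms of $w_h=e^{-u^j_h}$ the equation reads
\begin{multline*}
\partial_tw_h+Lw_h+\min_{|\pi|\le j}\Big\{\big(\tfrac12|\sigma^\top\pi|^2-\pi\cdot\mu-k\big)w_h-\pi\cdot\sigma\beta^\top\nabla w_h\\
+\sum_i\gamma_i\big(e^{\pi\cdot\zeta_i}w_{h^i}-w_h\big)\Big\}=0 .
\end{multline*}
Suppose that the $w_{h^i}$ have been constructed, with values in $(0,1]$. The nonlinearity is globally Lipschitz in $(w_h,\nabla w_h)$, so Theorem \ref{AL}(2), applied to $w_h-1$, gives a solution.

Taking $\pi=0$ shows that $(\partial_t+L-k-\sum_i\gamma_i)(w_h-1)\ge0$. Hence $w_h\le1$ by the maximum principle. Taking the minimizer and dropping the terms with $w_{h^i}$ shows that $w_h$ is a supersolution of a homogeneous linear equation with bounded coefficients. Its boundary data are positive, so $w_h$ is bounded away from zero. This constructs $u^j\ge0$.

By the It\^o--Krylov formula, \eqref{ito} holds with equality for $u^j$ and $\pi^j$ up to $\tau_j$, with the corresponding positive local martingale $D$. The boundary conditions give $u^j_{H_{\tau_j}}(\tau_j,Z_{\tau_j})\le\int_{\tau_j}^Tk\,ds+\phi_T$. Hence $\E e^{-G^j_T-B}\le e^{-u^j_h(t,z)}$.

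The quadratic variation of $G^j$ is bounded, so $G^j$ is a martingale under every $\Q\in\M$. Thus $\pi^j$ is admissible, and $u^j\le u$ by \eqref{reduce}. Jensen's inequality under $\Q$ gives $\E e^{-G^j_T-B}\ge\exp\{-\Ent(\Q)-\E^\Q B\}$, so $u^j\le\D$.
\end{proof}

\begin{lem}\label{compact}
Let $J=[0,T]$ or $J=(t_0,T]$, and consider a default state together with all states reachable from it. Let $v^j$ be either the functions $u^j$, or solutions of \eqref{HJB} with $k\vee(-j)$ in place of $k$ that are locally in $\W$. Suppose that on each compact subset of $J\times E$ they are bounded uniformly for large $j$. Then a subsequence converges with its gradient, uniformly on these sets, to a classical solution of \eqref{HJB} on $J\times E$. The limit is in $\W$ on these sets.
\end{lem}

\begin{proof}
The bounds \eqref{upper} also hold for $\HH^j$. On each compact set we therefore have $|\partial_tv^j_h+Lv^j_h|\le C(1+|\nabla v^j_h|^2)$, and $v^j_h(T,\cdot)=\phi_h$ for large $j$. Lemma \ref{AG} bounds the gradients. Theorem \ref{AL}(1) then gives local bounds in $\W$ and a convergent subsequence. Since $\pi^*$ and $k$ are continuous, both truncations are inactive on a given compact set for large $j$. So the limit solves \eqref{HJB} almost everywhere. The term $k+\HH(\nabla v_h,\delta v)$ is locally H\"older continuous, and hence the solution is classical.
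\end{proof}

\begin{thm}[Solvability Criterion]\label{crit}
Assume Hypothesis \ref{H1}, and let $k$ be bounded below. The following are equivalent:
\begin{enumerate}
\item[(a)] each $u_h$ is locally bounded above;
\item[(b)] each $\D_h$ is locally bounded above;
\item[(c)] \eqref{HJB} has a classical supersolution bounded below;
\item[(d)] \eqref{HJB} has a classical solution bounded below.
\end{enumerate}
If they hold, then $u=\D$ is a classical solution, and it is the least classical supersolution bounded below. The strategy $(\pi^u,R^*)$ is admissible and optimal.
\end{thm}

\begin{proof}
Adding $C/\alpha_t$ to $c$ adds $C$ to $k$. It adds $C(T-t)$ to $u$, to $\D$ and to the solutions and supersolutions, and it does not change $\M$. So we may assume that $k\ge0$.

Clearly (d) implies (c). By Theorem \ref{ver}(2), each supersolution $v$ bounded below satisfies $\max(u,\D)\le v$. So (c) implies (a) and (b).

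If (a) or (b) holds, the $u^j$ are locally uniformly bounded by Lemma \ref{approx}. Lemma \ref{compact} gives a classical solution $v$ with $0\le v\le\min(u,\D)$. This proves (d), and also $v=u=\D$.

Along the subsequence, $\pi^j\to\pi^u$ uniformly on $[t,\tau_{j'}]$ for each fixed $j'$. So the gains converge uniformly in probability. Since $\E e^{-G^j_T-\bar B}\le1$, Lemma \ref{closure} shows that $\pi^u$ is admissible. Optimality follows from Theorem \ref{ver}(1).
\end{proof}

We can now prove the main theorem.

\begin{thm}[Existence Theorem]\label{exist}
Assume Hypotheses \ref{H1} and \ref{H2}, and let $k$ be bounded below. Then $u$ is finite and is the least classical solution of \eqref{HJB} that is bounded below. An optimal strategy holds the amounts $\pi^u_s/\alpha_s$ given by \eqref{feedback} and buys excess-of-loss reinsurance with retention $a^*$.
\end{thm}

\begin{proof}
Again let $k\ge0$. By Lemma \ref{compact} and Theorem \ref{crit}, it suffices to bound $u^j_h$ locally, uniformly for large $j$. Suppose this has been done for the states $h^i$. Since $u^j_h\ge0$, the terms $q_i\delta_iu^j\le q_iu^j_{h^i}$ are locally bounded above, uniformly in $j$. By \eqref{upper} and Hypothesis \ref{H2}, near any point of $E$ and for large $j$, the function $u^j_h$ satisfies \eqref{sub} with $b=-\beta\vartheta$, with $\varphi=\phi_h$ and with $C_0$ independent of $j$. Lemma \ref{key} gives the bound.
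\end{proof}

\begin{remark}
The model of Ishikawa and Robertson (2020) is the case $n=1$, $c=\lambda=0$, with one security before default and none after it. Their bounded payoff becomes nonnegative when a constant is added. If $|\rho(z)|<1$ for every $z$, Theorem \ref{exist} applies without any of their moment assumptions. For arbitrary $\rho$, Theorem \ref{crit} replaces those assumptions by a necessary and sufficient one. They test admissibility only against equivalent measures. Our conclusions hold for that class too, because the measure in Theorem \ref{ver} is equivalent to $\PP$.
\end{remark}

Hypothesis \ref{H2} cannot be dropped. If $\Gamma(p)=\sum_a(X_a\cdot p)^2$ and the Lie algebra of the fields has constant rank less than $d$, the Frobenius theorem gives locally a function $\psi$ with $\nabla\psi\ne0$ and $\Gamma(\nabla\psi)=0$. A global function of this kind, hedged without default exposure, rules out a theorem free of growth conditions.

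\begin{prop}\label{converse}
Assume Hypothesis \ref{H1}. Suppose that $\psi\in C^2(E)$ has no critical point, and that a continuous $\pi^0(t,z,h)$ satisfies $\sigma^\top\pi^0=\beta^\top\nabla\psi$ and $\pi^0\cdot\zeta_i=0$ for all $i$. Then there is a locally Lipschitz premium rate $c$ for which $k\ge0$ and \eqref{HJB} has no classical solution bounded below.
\end{prop}

\begin{proof}
Start at time $0$ from $z\in E_1$, and let $\Q\ll\PP$ make $S$ a local martingale. Then
\[
G^{\pi^0}_s=\psi(Z_s)-\psi(z)-\int_0^s(L\psi-\pi^0\cdot\mu)\,ds'
\]
is a continuous $\Q$-local martingale. Up to $\tau_{j+1}$ it is bounded, and its quadratic variation grows at a rate bounded away from zero. Representing it as a time-changed Brownian motion gives $\Q(\tau_{j+1}<T)\ge2\varepsilon_j$, where $\varepsilon_j>0$ does not depend on $\Q$.

Let $\Theta_j$ be the time that $Z$ spends outside $\overline E_j$ before $T$. It is positive on $\{\tau_{j+1}<T\}$. For an event $\Omega'\in\F_T$, the entropy inequality gives $\Q(\Omega')\ln(1/\PP(\Omega'))\le\Ent(\Q)+\ln2$. Hence there is $s_j>0$ such that $\Q(\tau_{j+1}<T,\ \Theta_j<s_j)\le\varepsilon_j$ whenever $\Ent(\Q)\le j$. For such $\Q$ we have $\E^\Q\Theta_j\ge\varepsilon_js_j$.

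Choose $c$ so that $k\ge0$ is a smooth function of $z$ with $k\ge j/(\varepsilon_js_j)$ outside $\overline E_j$, for every $j$. Then $\E^\Q\bar B=\infty$ whenever $\Ent(\Q)<\infty$. So $\M=\emptyset$, and Theorem \ref{crit} applies.
\end{proof}

\begin{thm}[Uniqueness Theorem]\label{unique}
Assume Hypothesis \ref{H1} and Hypothesis \ref{H3} with constant $\kappa$, and let $k$ be bounded below. Suppose that there is a constant $\bar q$ such that, at every $(t,z,h)$, each solution of \eqref{price} with positive $q$ satisfies $\sum_iq_i\le\bar q$. Then $u$ is the only classical solution of \eqref{HJB} that is bounded below.
\end{thm}

\begin{proof}
Let $v$ be another one, and suppose by induction that $v_{h^i}=u_{h^i}$ for all survivors $i$. By Theorem \ref{exist}, $\omega=v_h-u_h\ge0$. Put $L'=L-(\beta\vartheta^*)\cdot\nabla$, with $\vartheta^*$ evaluated at $u$. From \eqref{concave},
\[
\partial_t\omega+L'\omega-\tfrac\kappa2|\beta^\top\nabla\omega|^2\ge\sum_iq_i^*\omega\ge0 .
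\]
Thus $f=1-e^{-\kappa\omega}\in[0,1]$ satisfies $\partial_tf+L'f\ge0$. Let $\Q$ be the measure that Theorem \ref{ver} associates with $u$. Under $\Q$, the process $e^{\bar qs}f(s,Z_s)\mathbf 1_{\{H_s=h\}}$ is a bounded local submartingale that vanishes at $T$. Hence $f(t,z)=0$.
\end{proof}

If the claim frequency is unbounded, $k$ may be unbounded below, and every strategy may have expected utility $-\infty$. Under Hypothesis \ref{H3} this is the only obstruction, except possibly at one instant.

\begin{thm}[Critical Time]\label{critical}
Assume Hypotheses \ref{H1} and \ref{H3}, with no bound on $k$. There are times $t_h\in[0,T]$, with $t_{h^i}\le t_h$, such that:
\begin{enumerate}
\item $V(t,y,z,h)=-\infty$ for all $t<t_h$ and all $y,z$;
\item on $(t_h,T]\times E$, the function $u_h$ is finite and solves \eqref{HJB} classically, and $(\pi^u,R^*)$ is admissible and optimal.
\end{enumerate}
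In particular, if one admissible strategy has finite expected utility from one point $(t_0,z_0,h)$, then the conclusions of (2) hold for all $t>t_0$ and all $z\in E$.
\end{thm}

\begin{proof}
\textbf{Step 1.} For $j\ge0$, raise the premium so that $k$ becomes $k_j=k\vee(-j)$. This changes neither $\bar B$ nor the admissible strategies. Let $v^j$ be the resulting certainty equivalent. By Theorem \ref{exist} and its proof, $v^j$ is a classical solution and is locally in $\W$. As $j$ increases, $v^j$ decreases to a limit $v\ge u$. We claim:
\begin{quote}
If $t_0<T$ and $v_h(t_0,z_0)>-\infty$, then, in state $h$ and all states reachable from it, the $v^j$ are uniformly bounded on compact subsets of $(t_0,T]\times E$.
\end{quote}
We prove this by induction on the number of survivors.

\textbf{Step 2.} Let $O\Subset E$ be any smooth domain containing $z_0$. Let $M$ be an upper bound for all components of $v^0$ on $[0,T]\times\overline O$. Put $\omega=M-v^j_h\ge0$ and $\omega_i=M-v^j_{h^i}\ge0$, so that $\delta_iv^j=\omega-\omega_i$. By \eqref{upper}, Hypothesis \ref{H3} and $k_j\le k^+$,
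\[
\partial_t\omega+L\omega=k_j+\HH\le C_0(1+\omega)-c_0|\nabla\omega|^2-c_0\sum_i\omega_i
\]
on $[0,T)\times O$, with $C_0,c_0>0$ independent of $j$. Choose $\varepsilon_0>0$ with $\varepsilon_0A\le2c_0\,\mathrm{Id}$ on $O$. Put $\varepsilon(t)=\varepsilon_0e^{-C_0t}$ and $f=\exp\{\varepsilon(t)(1+\omega)\}\ge1$. Then
\[
\partial_tf+Lf=\varepsilon f\Big[\partial_t\omega+L\omega-C_0(1+\omega)+\frac\varepsilon2|\beta^\top\nabla\omega|^2\Big]\le-c_0\varepsilon(T)\sum_i\omega_i .
\]
Start $Z$ at $(t_0,z_0)$ and let $\tau$ be its exit time from $O$. For $s\in(t_0,T]$, It\^o's formula gives
\begin{equation}\label{harnack}
\E[f(s,Z_s);s<\tau]+c_0\varepsilon(T)\,\E\int_{t_0}^{s\wedge\tau}\sum_i\omega_i\,ds'\le f(t_0,z_0)\le C,
\end{equation}
uniformly in $j$.

\textbf{Step 3.} By monotone convergence in the second term of \eqref{harnack}, each $v_{h^i}$ is finite at some points $(s,z)$ with $s>t_0$ arbitrarily close to $t_0$. The induction hypothesis gives the claim for all states after $h$.

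Now put $w=e^{-v^j_h}$. The lower bound in \eqref{upper} and $k_j\ge k$ give
\[
\partial_tw+Lw\ge kw-\sum_i\gamma_ie^{-v^j_{h^i}}\ge-C(1+w)
\]
on compact subsets of $(t_0,T]\times O$. By Theorem \ref{AL}(4), the first term of \eqref{harnack} bounds the integral of $w^{\varepsilon(T)}$ over these sets. Theorem \ref{AL}(3) then bounds $w$ on them, uniformly in $j$. Since $O$ is arbitrary and $v^j\le v^0$, the claim follows.

\textbf{Step 4.} Put $t_h=\inf\{t:v_h(t,z)>-\infty\text{ for some }z\}$. The claim gives $t_{h^i}\le t_h$, and (1) holds because $u\le v$. By the claim and Lemma \ref{compact}, $v$ is a classical solution on $(t_h,T]\times E$ in state $h$ and the later states, and the gradients converge along a subsequence.

Let $t>t_h$. The gains $G^j$ of the admissible portfolios $\pi^{v^j}$ converge to $G^v$ uniformly in probability. Since $k_j\le k^+$, Theorem \ref{ver}(1) gives
\[
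\E e^{-G^j_T-\bar B}\le e^{-v^j_h(t,z)}\le e^{-v_h(t,z)}.
\]
So $\pi^v$ is admissible by Lemma \ref{closure}. Theorem \ref{ver}(1), which uses only times in $[t,T]$ and states reachable from $h$, shows that $(\pi^v,R^*)$ has certainty equivalent at least $v_h(t,z)$. Hence $u_h=v_h$, and this strategy is optimal.
\end{proof}

\subsection{Examples}

\begin{example}[The model of Yao and Yang]\label{YY}
Let $E=\R$, $n=1$ and $\phi=0$, and let $c,\lambda,\theta,F$ be fixed. Let
\[
dZ=g(Z)\,ds+\beta\,d\widetilde W,\qquad\widetilde W=\rho W^1+\sqrt{1-\rho^2}\,W^2,
\]
with constants $\beta>0$ and $\rho$. The stock has volatility $\sigma_0(z)$ and Sharpe ratio $\vartheta(z)$. We measure its return in units of volatility, so that $dS^1=\vartheta(Z)\,ds+dW^1$. Until default the bond has excess return $dS^2=q\zeta\,ds-\zeta\,dH$, and the default intensity is $\gamma=q\Delta$. Here $q,\zeta,\Delta$ are positive constants.

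Assume only that $g$ and $\vartheta$ are locally Lipschitz, $Z$ does not explode, $F$ has finite mean and $|\rho|<1$. Then $k$ is bounded, and Theorems \ref{exist} and \ref{unique} apply with $\kappa=1-\rho^2$. The post-default equation is
\[
\partial_tu_1+Lu_1+k+\tfrac12\vartheta^2-\rho\beta\vartheta\,\partial_zu_1-\tfrac\kappa2\beta^2(\partial_zu_1)^2=0 .
\]
The equation for $u_0$ has the additional term $q(u_1-u_0+\ell)$, where $\ell=\Delta-1-\ln\Delta$. By uniqueness,
\[
u_0=u_1+\ell\,(1-e^{-q(T-t)}).
\]
The optimal amounts in the stock and in the bond are
\[
\frac{\vartheta(z)-\rho\beta\,\partial_zu_1(t,z)}{\alpha_t\sigma_0(z)}
\qquad\text{and}\qquad
\frac{1-\Delta+\ell e^{-q(T-t)}}{\alpha_t\zeta}.
\]
For $\rho=0$, the function $-u_0$ solves the pre-default equation of Yao and Yang (2017). In particular, the optimal bond position in their model does not depend on the factor.

The transformation $f=e^{-\kappa u_1}$, of the type introduced by Zariphopoulou (2001), gives
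\begin{equation}\label{FK}
e^{-\kappa u_1(t,z)}=\E\Big[\Lambda_T\,e^{-\kappa\int_t^Tk\,ds}\Big],\qquad
\Lambda_s=\exp\Big\{-\rho\int_t^s\vartheta\,d\widetilde W-\frac12\int_t^s\vartheta^2ds'\Big\}.
\end{equation}
Indeed, $f$ is bounded and $f(s,Z_s)\Lambda_se^{-\kappa\int_t^sk}$ is a local martingale. It is a martingale because $\Lambda\le1$ if $\rho=0$, and $\Lambda^{1/\rho^2}$ is a supermartingale otherwise. The same arguments apply to any locally Lipschitz $k(t,z)$ that is bounded below.
\end{example}

\begin{example}[The Scott model]
In Example \ref{YY} take $g(z)=b_0(b_1-z)$ and $\vartheta(z)=\vartheta_0e^{-z}$, with $b_0,\vartheta_0>0$, and allow $\rho\in[-1,1]$. By Jensen's inequality, $\int_0^T\vartheta(Z_s)^2ds$ dominates a lognormal variable, so it has no exponential moment under $\PP$. Nevertheless, \emph{the system \eqref{HJB} has a classical solution bounded below if and only if $\rho<1$.}

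The case $|\rho|<1$ was treated above. For $\rho=-1$, take $v_0=v_1=\vartheta_0\beta^{-1}e^{-z}+C(T-t)$. The left side of \eqref{HJB} is at most
\[
-C+k+q\ell+\vartheta_0\beta^{-1}e^{-z}\big(\tfrac12\beta^2-g(z)\big)-\tfrac12\vartheta_0^2e^{-2z},
\]
which is negative for large $C$. So condition (c) of Theorem \ref{crit} holds.

For $\rho=1$, the process $U=e^Z$ satisfies
\[
dU=\big[U(g(Z)+\tfrac12\beta^2)-\beta\vartheta_0\big]ds+\beta U\,dS^1 .
\]
The bracket is at most $CU-\frac12\beta\vartheta_0$ for some constant $C$. Under any $\Q\in\M(0,z,h)$, the process $e^{-Cs}U_s+\frac12\beta\vartheta_0\int_0^se^{-Cs'}ds'$ is therefore a nonnegative supermartingale. This forces $e^z\ge\frac12\beta\vartheta_0\int_0^Te^{-Cs}ds$. So $\M(0,z,h)$ is empty for very negative $z$, and condition (b) fails.
\end{example}

\begin{example}[Stock noise spanned by the factors]
Let $Z=W$ in $\R^3$, with one stock and no defaults, and take $\sigma=(0,-z_1,1)$. Then $|\rho|\equiv1$ and
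\[
\Gamma(p)=p_1^2+\frac{(p_2+z_1p_3)^2}{1+z_1^2}.
\]
Since $[\partial_1,\partial_2+z_1\partial_3]=\partial_3$, Hypothesis \ref{H2} holds, although Hypothesis \ref{H3} fails. Theorem \ref{exist} applies to every locally Lipschitz $\mu$ and every $k$ that is bounded below. For $\sigma=(0,0,1)$, Proposition \ref{converse} applies instead, with $\psi=z_3$.
\end{example}

\begin{example}[A positive critical time]
In Example \ref{YY} take $r=0$, $g=\vartheta=0$, $\beta=1$ and $\theta>0$, but let $\lambda=1+z^2$ and $c=(1+\eta)\Pi(0)$. For small $\eta>0$, formula \eqref{k} gives $k=-b(1+z^2)$ with a constant $b>0$. By \eqref{FK} and monotone convergence, the limit $v$ in the proof of Theorem \ref{critical} satisfies
\[
e^{-\kappa v_1(t,z)}=\E\exp\Big\{\kappa b\int_t^T(1+Z_s^2)\,ds\Big\}.
\]
By the Cameron--Martin formula, the critical time in both states is $(T-s_*)^+$, where $s_*$ is the first positive zero of $s\mapsto\cos\big(s\sqrt{2b(1-\rho^2)}\big)$.
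\end{example}

\section{Appendix}

Let $\mathcal P=\partial_t+\frac12\tr(A\nabla^2)+b\cdot\nabla$ on $Q=(t_0,t_2)\times O$. Here $O$ is a bounded smooth domain, $A=A(z)$ is $C^2$ and uniformly elliptic on $\overline O$, and $b$ is bounded. Let $Q'=(t_0,t_1)\times O'$, with $t_1<t_2$ and $O'\Subset O$. The constants below do not depend on $v$. The following facts are standard. See Ladyzhenskaya, Solonnikov and Ural'tseva (1968, Chapter IV), Lieberman (1996, Chapters IV and VII) and, for (4), Aronson (1968).

\begin{thm}\label{AL}
\leavevmode
\begin{enumerate}
\item For $v\in\W(Q)$,
\[
\|v\|_{\W(Q')}\le C\big(\|\mathcal Pv\|_{L^{d+3}(Q)}+\|v\|_{L^{d+3}(Q)}\big).
\]
The norm of $\W$ controls a H\"older norm of $v$ and $\nabla v$. If $b$ and $\mathcal Pv$ are H\"older continuous, then $v\in C^{1,2}(\overline{Q'})$.
\item Let $f(t,z,v,p)$ be continuous on $\overline Q\times\R\times\R^d$ and uniformly Lipschitz in $(v,p)$. Then $\mathcal Pv+f(t,z,v,\nabla v)=0$ has a solution in $\W(Q)$ with zero lateral data and any given terminal data in $C^2_c(O)$.
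\item If $0\le v\in\W(Q)$ and $\mathcal Pv\ge-C_0(1+v)$, then for every $\varepsilon>0$,
\[
\sup_{Q'}v\le C_\varepsilon\Big(1+\Big(\int_Qv^\varepsilon\Big)^{1/\varepsilon}\Big).
\]
\item The diffusion associated with $\mathcal P$, started at $(t_0,z_0)$ and killed on leaving $O$, has a density that is bounded away from zero on compact subsets of $(t_0,t_2]\times O$.
\end{enumerate}
\end{thm}

Part (2) follows from linear solvability in $\W$ by the contraction principle on short time intervals. Part (3) is the local maximum principle.

\begin{thm}[Nagel, Stein and Wainger, 1985; Jerison, 1986]\label{AJ}
Let smooth vector fields $X_1,\dots,X_l$ satisfy the bracket condition on a neighborhood $O$ of $z_0$. Let $\BB_\varrho$ be the open ball about $z_0$ for their Carnot--Carath\'eodory distance. For all sufficiently small $\varrho_0>0$ we have $\BB_{2\varrho_0}\Subset O$, and there are constants $C$ and $\varsigma\ge1$ such that:
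\begin{enumerate}
\item On a neighborhood of $\overline{\BB}_{2\varrho_0}$, the Carnot--Carath\'eodory distance between $z$ and $z'$ is at most $C|z-z'|^{1/\varsigma}$.
\item For $\varrho\le2\varrho_0$ and $f\in C^1(O)$ with mean $\bar f$ over $\BB_\varrho$,
\[
\int_{\BB_\varrho}|f-\bar f|^2\le C\varrho^2\int_{\BB_\varrho}|Xf|^2 .
\]
\end{enumerate}
\end{thm}

The last estimate is classical for smooth solutions (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968, Chapter V). We give a proof in the class $\W$.

\begin{lem}\label{AG}
If $v\in\W(Q)$, $|v|\le C_0$ and $|\mathcal Pv|\le C_0(1+|\nabla v|^2)$, then $|\nabla v|\le C$ on $Q'$.
\end{lem}

\begin{proof}
Put $\varrho(t,z)=\min\{\sqrt{t_2-t},\operatorname{dist}(z,\partial O)\}$. Suppose that $m_j=\max_{\overline Q}\varrho|\nabla v_j|\to\infty$ for a sequence of such functions. Let the maximum be attained at $(s_j,z_j)$, and put $\varepsilon_j=1/|\nabla v_j(s_j,z_j)|$, so that $\varepsilon_j\to0$. The functions $v_j(s_j+\varepsilon_j^2s,z_j+\varepsilon_jx)$ have gradient at most $2$ for $0\le s\le m_j^2/4$ and $|x|\le m_j/2$.

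By Theorem \ref{AL}(1), a subsequence converges locally, with its gradient, to a bounded function $\hat v$ on $[0,\infty)\times\R^d$. It satisfies $|\nabla\hat v(0,0)|=1$ and
\[
|\partial_s\hat v+\tfrac12\tr(A_0\nabla^2\hat v)|\le C_0|\nabla\hat v|^2
\]
for a constant positive definite matrix $A_0$. For large $\Lambda$, both functions $e^{\pm\Lambda\hat v}$ are subsolutions of this backward heat equation.

Let $\xi$ be a Brownian motion with covariance $A_0$. For any $(s',x)$ and $s>s'$,
\[
e^{\pm\Lambda\hat v(s',x)}\le\E e^{\pm\Lambda\hat v(s,x+\xi_{s-s'})}.
\]
The total variation distance between the laws of $x+\xi_{s-s'}$ and $\xi_s$ tends to zero as $s\to\infty$. Hence $\liminf_s\E e^{\pm\Lambda\hat v(s,\xi_s)}\ge\sup e^{\pm\Lambda\hat v}$. So $\hat v(s,\xi_s)$ tends in probability to both $\sup\hat v$ and $\inf\hat v$. Thus $\hat v$ is constant, which contradicts $|\nabla\hat v(0,0)|=1$.
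\end{proof}

\end{document}
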